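# Convexity, Discernibility and the Approximability of Decision Reducts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the search for small sets of attributes which approximately preserve a normalized decision measure, and show that convexity of the measure decides whether this search is tractable. On tables with $K$ decision classes, a measure is convex iff its loss is a maximum of weighted indiscernibility measures over sets of at most $K$ objects. For every convex measure, this yields two polynomial time algorithms. The first finds a $(1+\delta)\varepsilon$-approximate reduct at most $O(K\log|U|/\delta)$ times larger than the smallest $\varepsilon$-approximate one. The second meets the threshold $\varepsilon$ exactly, by a random choice between two subsets, with expected size within $O(K^2\log|U|\log|A|)$ of the optimum. For every non-convex measure, both tasks are NP-hard to approximate within an almost linear factor. For fixed $K$, both algorithms are nearly optimal, unless NP has quasi-polynomial time algorithms.

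## 1. Introduction

Attribute reduction is the main tool by which the rough set theory ([18]) obtains simple classification models. Its exact version is well understood. A subset of attributes defines the decision iff it discerns certain pairs of objects ([21]). Finding a smallest such subset is NP-hard, but it is a covering problem, so the greedy algorithm solves it within a logarithmic factor ([12]).

For noisy data, one asks only that the quality of classification be almost preserved. Ślęzak ([22]) formalized this by means of normalized decision functions $\phi$ and $\varepsilon$-approximate $\phi$-decision reducts. He proved that minimization is NP-hard for all $\phi$ and $\varepsilon$, and left two matters open. The first is whether the search techniques known from the exact case can be adapted to these reducts. The second is his conjecture, stated informally, that convexity of a measure corresponds to some exact or approximate form of discernibility.

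We answer both questions. First we show that the loss of a convex measure can be bounded from below, tightly at any given subset of attributes, by the weight of the undiscerned members of a family of small sets of objects. Only convex measures have this property. Then we use such families to steer the classical greedy algorithm.

For a fixed number of decision classes, the outcome is a logarithmic approximation with an arbitrarily small relative slack in $\varepsilon$. If the classifier may toss a coin to choose between two subsets, then no slack is needed, and the factor is a squared logarithm. The same factor applies to a single subset under the description length criterion "loss plus a price per attribute". For non-convex measures, none of this is possible unless P = NP. We also show that the squared logarithm and the dependence on the slack are nearly optimal, and that a polynomial dependence on the number of classes cannot be avoided.

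Earlier guarantees concern other criteria. Reducts which discern a given fraction of pairs of objects ([17]) are partial covers, and greedy algorithms for them are analyzed in [16]. Greedy selection by entropy has a guarantee under conditional independence assumptions, which make it submodular ([13]). The measures considered here are not submodular, since two useless attributes may together define the decision. NP-hardness for entropy based criteria is proved in [23] and [15], and discernibility characteristics of exact criteria are compared in [24]. Related approximation results exist for decision trees ([25]) and partial multi-covers ([20]). We know of no earlier guarantee of our type for the majority, Gini or entropy measure on arbitrary tables.

Section 2 states the optimization problems. Section 3 relates convexity to discernibility. Section 4 presents the algorithms. Section 5 treats non-convex measures and completes the dichotomy. Section 6 states the lower bounds for the remaining factors, which are proved in the Appendices. Section 7 contains final remarks.

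## 2. Decision Measures and Reduction Problems

Let $\mathbf A=(U,A,d)$ be a decision table, with objects $U$, conditional attributes $A$ and decision $d:U\to V_d$. It need not be consistent. We put $N=|U|$, $n=|A|$, $M=\max(N,n)$ and $K=|V_d|\ge2$. For $B\subseteq A$, a *$B$-class* is a maximal set of objects which agree on $B$, and $U/B$ is the set of these classes. For $X\subseteq U$, the vector $c(X)\in\mathbb Z^K$ counts the objects of $X$ with each decision.

A *normalized decision function* ([22]) maps each finite probability vector $s$ to a probability vector $\phi(s)$, so that $s[v]=0$ implies $\phi(s)[v]=0$, and $s[v]\le s[v']$ implies $\phi(s)[v]\le\phi(s)[v']$. We then write $\phi\in NDF$. The corresponding *measure* is $e_\phi(s)=\sum_v s[v]\phi(s)[v]$. It equals 1 at the vertices of the simplex, and by [22, Proposition 5.2],

$$1/K\le e_\phi(s)\le\max_v s[v].\tag{1}$$

We assume throughout that, for rational $s$, the value $e_\phi(s)$ is rational and computable in polynomial time. All thresholds are rational.

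For a non-negative rational vector $c$ with sum of coordinates $|c|$, put $g(c)=|c|\,e_\phi(c/|c|)$, with $g(0)=0$. The *quality* and the *loss* of $B\subseteq A$ are

$$E(B)=\frac1N\sum_{X\in U/B}g(c(X)),\qquad L(B)=E(A)-E(B).\tag{2}$$

Thus $E(B)$ is the chance that a random object is classified correctly, if the answer is drawn from the distribution which $\phi$ assigns to its $B$-class.

**Definition 2.1.** We call $\phi\in NDF$ *convex* iff $e_\phi$ is convex on rational probability vectors. Equivalently, for all non-negative rational $c,c'$,

$$g(c+c')\le g(c)+g(c').\tag{3}$$

The average convexity assumption of [22] consists of convexity and an additional clause on the case of equality. We do not need that clause.

**Example 2.1.** The generalized decision, majority and identity functions have the measures $e_\partial(s)=|\{v:s[v]>0\}|^{-1}$, $e_m(s)=\max_v s[v]$ and $e_{id}(s)=\sum_v s[v]^2$. The last one is the complement of the Gini index. All three are convex.

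**Definition 2.2.** ([22]) Let $\varepsilon\in[0,1)$. A subset $B\subseteq A$ is *$\varepsilon$-approximate* iff $L(B)\le\varepsilon E(A)$. An inclusion-minimal such subset is an *$\varepsilon$-approximate reduct*. The *Reduct Problem* asks for one of the least cardinality.

The classifier behind (2) is already random, so it is natural to let it draw its attributes as well.

**Definition 2.3.** An *ensemble* is a random subset $\mathbf B\subseteq A$ with an explicitly listed distribution. Its *size* is $\mathbb E|\mathbf B|$. It is *$\varepsilon$-approximate* iff $\mathbb E L(\mathbf B)\le\varepsilon E(A)$. The *Ensemble Problem* asks for an $\varepsilon$-approximate ensemble of the least size.

Every subset is an ensemble. Hence a guarantee relative to the best ensemble also holds relative to the best reduct. Finally, the threshold can be replaced with a price.

**Definition 2.4.** The *Penalized Problem* asks, for a table and $\lambda>0$, to minimize $L(B)+\lambda|B|$. We say that $B$ solves it *within factor* $\rho$ iff

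$$L(B)+\lambda|B|\le L(C)+\rho\lambda|C|\quad\text{for all }C\subseteq A.\tag{4}$$

Note that the loss in (4) is not multiplied by $\rho$.

## 3. Convexity and Discernibility

The exact discernibility assumption of [22] requires that $\phi$ be constant on the segment between $s$ and $s'$ whenever $\phi(s)=\phi(s')$. This assumption is not the counterpart of convexity.

**Example 3.1.** The function with $\phi(s)[v]$ proportional to $s[v]^2$ is injective, so it satisfies the assumption. Its measure equals $3/5$, $21/26$ and $1$ at $\langle\frac23,\frac13\rangle$, $\langle\frac56,\frac16\rangle$ and $\langle1,0\rangle$, so it is not convex. Conversely, change the identity at the single point $\langle\frac12,\frac13,\frac16\rangle$, giving it the value $\langle\frac{31}{60},\frac{18}{60},\frac{11}{60}\rangle$. The measure remains $e_{id}$, but the assumption fails.

The right counterpart uses weights, and sets of objects in place of pairs.

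**Definition 3.1.** An attribute *splits* $T\subseteq U$ iff it is not constant on $T$. A subset $C\subseteq A$ splits $T$ iff one of its attributes does. A *weighted family* $\mathcal H$ is a finite list of sets $T\subseteq U$, possibly repeated, with weights $\Delta_T\ge0$. We put

$$ind_{\mathcal H}(C)=\sum_{T\in\mathcal H:\ C\text{ does not split }T}\Delta_T.$$

We call $\mathcal H$ a *minorant* iff $ind_{\mathcal H}(C)\le L(C)$ for all $C\subseteq A$.

We are going to construct a minorant adapted to a whole chain

$$\emptyset=B_0\subseteq B_1\subseteq\dots\subseteq B_h=A,\qquad h\ge2.\tag{5}$$

The chain defines a rooted tree. Its nodes at level $i$ are the $B_i$-classes, and the children of such a node are the $B_{i+1}$-classes contained in it. Equal sets at different levels count as different nodes. The leaves form the set $Z=U/A$.

For $w\in\mathbb Q_{\ge0}^Z$ and a union $X$ of leaves, put $c_w(X)=\sum_{z\subseteq X}w_z\,c(z)$. A node $X$ is *live* for $w$ iff $c_w(X)\ne0$. We call $w$ *balanced* iff $c_w(X)$ is a multiple of $c(X)$ for every node $X$. We call it *thin* iff every node has at most $K$ live children.

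**Lemma 3.1.** *The all-ones vector on $Z$ can be written, in polynomial time, as a sum of at most $N+1$ thin balanced vectors.*

**Proof:**
The conditions

$$w\ge0,\qquad c_w(U)=c(U),\qquad |c(X)|\,c_w(X)=|c_w(X)|\,c(X)\ \text{ for all nodes }X$$

define a rational polytope containing the all-ones vector. A rational point of a polytope given by linear constraints can be written in polynomial time as a convex combination of affinely independent vertices ([8, Theorem 6.5.11]). It is therefore enough to show that each vertex $w$ is thin.

Suppose that $X$ has live children $Y_1,\dots,Y_t$ with $t>K$. Then $\sum_l\beta_l\,c_w(Y_l)=0$ for some non-zero vector $\beta$. For a small $\eta>0$, define $w^\pm$ by multiplying $w$ by $1\pm\eta\beta_l$ on the leaves below $Y_l$, for each $l$. In the subtree of $Y_l$, all vectors $c_w$ are rescaled. At all other nodes, including $X$ and its ancestors, they are unchanged. So $w^+$ and $w^-$ are distinct points of the polytope with midpoint $w$, a contradiction. □

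**Proposition 3.1.** *Let $\phi$ be convex and let a chain (5) be given. One can compute in polynomial time weighted families $\mathcal H_1,\dots,\mathcal H_{h-1}$ such that:*

1. *The total weight of $\mathcal H_i$ is $E(B_{i+1})-E(B_i)$.*
2. *Each $T\in\mathcal H_i$ lies in one $B_i$-class and is a union of at most $K$ members of $\mathcal H_{i+1}$, where $\mathcal H_h$ denotes the family of singletons.*
3. *The concatenation of $\mathcal H_1,\dots,\mathcal H_{h-1}$ is a minorant.*

**Proof:**
Let $w^1,w^2,\dots$ be the vectors from Lemma 3.1 and write $c_j=c_{w^j}$. Choose an object $u_z$ in each leaf $z$. For each $j$ and each node $X$ live for $w^j$, put

$$T_{j,X}=\{u_z:z\subseteq X,\ w^j_z>0\}.$$

If $X$ is not a leaf, give this set the weight

$$\Delta_{j,X}=\frac1N\Big(\sum_{Y\text{ child of }X}g(c_j(Y))-g(c_j(X))\Big),$$

which is non-negative by (3). Let $\mathcal H_i$ consist of the sets coming from level $i$. Property 2 follows from thinness.

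For any node $X$, the vectors $c_j(X)$ are non-negative multiples of $c(X)$ and sum to $c(X)$. Since $g$ is homogeneous, $\sum_j g(c_j(X))=g(c(X))$. This gives property 1.

To prove property 3, fix $C\subseteq A$. By (3), $g(c(W))\le\sum_j g(c_j(W))$ for each $W\in U/C$. For leaves we have equality. Hence

$$N\,L(C)\ge\sum_j\Big(\sum_{z\in Z}g(c_j(z))-\sum_{W\in U/C}g(c_j(W))\Big).\tag{6}$$

Fix $j$, and call a live node $X$ *intact* iff $C$ does not split $T_{j,X}$. Live leaves are intact, and so are live descendants of intact nodes. Thus the topmost intact nodes $X_1,\dots,X_t$ partition the live leaves. The live leaves below each $X_l$ lie in a single $C$-class, so (3) gives

$$\sum_{W\in U/C}g(c_j(W))\le\sum_{l=1}^t g(c_j(X_l)).$$

The $j$-th term of (6) is therefore at least $\sum_z g(c_j(z))-\sum_l g(c_j(X_l))$. By telescoping, this equals the sum of $N\Delta_{j,X}$ over all intact non-leaf nodes $X$. Summing over $j$ and dropping the terms of level 0 finishes the proof. □

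We can now state the correspondence anticipated in [22].

**Theorem 3.1.** *For $\phi\in NDF$, the following conditions are equivalent:*

1. *$\phi$ is convex.*
2. *For every table and every $B\subseteq A$, there is a minorant $\mathcal H$, consisting of sets of at most $K$ objects, such that $ind_{\mathcal H}(B)=L(B)$.*
3. *For every table, $C\subseteq B$ implies $E(C)\le E(B)$.*

**Proof:**
Condition 1 implies 2 by Proposition 3.1 for the chain $\emptyset\subseteq B\subseteq A$. Given 2 and $C\subseteq B$, we have $L(C)\ge ind_{\mathcal H}(C)\ge ind_{\mathcal H}(B)=L(B)$, which is 3. If (3) fails, then by homogeneity it fails for some non-zero integer vectors $c,c'$. A table with one attribute, whose two classes have these count vectors, satisfies $E(\emptyset)>E(A)$. □

For two decision classes, ordinary pairs of objects are thus enough. In general, the bound $K$ cannot be lowered.

**Example 3.2.** Let $U$ be the disjoint union of $z_1,\dots,z_K$, where $z_i$ has one object with each decision except the $i$-th. Let $a_i$ be the indicator of $z_i$. For the majority function, $L(\emptyset)=1/N$ and $L(\{a_i\})=0$ for all $i$. A minorant which is tight at $\emptyset$ contains a set of positive weight. Each $a_i$ must split this set, so it has at least $K$ objects.

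## 4. Attribute Reduction for Convex Measures

In this section $\phi$ is convex and $N,n\ge2$. All algorithms are deterministic. For $1\le k\le n$, put

$$L_k=\min\{L(C):|C|\le k\}.$$

For a probability vector $x$ on $A$ and $T\subseteq U$, let $x(T)$ be the total probability of the attributes which split $T$. The first lemma is the usual analysis of the greedy algorithm.

**Lemma 4.1.** *Given $x$ and $r\in(0,1]$, one can find in polynomial time a set $G(x,r)\subseteq A$ of at most $4\ln N/r$ attributes, such that $x(T)\le Kr$ for each set $T$ of at most $K$ objects which $G(x,r)$ does not split.*

**Proof:**
Consider the pairs $P$ of objects with $x(P)\ge r$. By averaging, in any collection of such pairs, some attribute splits a fraction at least $r$. The greedy algorithm therefore splits all of them within $\lceil2\ln N/r\rceil\le4\ln N/r$ steps. If $T$ remains unsplit and $u\in T$, then $x(T)\le\sum_{u'\in T}x(\{u,u'\})\le Kr$. □

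A suitable $x$ is found by iterative reweighting, in the manner of [5] and [3].

**Lemma 4.2.** *Suppose that a procedure returns, for any probability vector $x$, a minorant $\mathcal H$ and numbers $\pi_T\in(0,1)$ such that*

$$x(T)\le\pi_T/(4k)\quad\text{for all }T\in\mathcal H.\tag{7}$$

*Call $\sum_T(1-\pi_T)\Delta_T$ the score of this call. One can make at most $\lfloor3k\ln n\rfloor+1$ calls so that one of them has score at most $L_k$.*

**Proof:**
Start with weights $y_a=1$ for $a\in A$. In each round, call the procedure with $x$ proportional to $y$, and put $\Gamma=\sum_T\pi_T\Delta_T$. If $\Gamma=0$, the score is $0\le L_k$ and we stop. Otherwise put

$$\gamma_a=\frac1\Gamma\sum_{T\text{ split by }a}\Delta_T$$

and multiply each $y_a$ by $1+\min(1,\gamma_a)$. By (7), $\sum_a x_a\gamma_a\le1/(4k)$. So the total weight grows by a factor of at most $e^{1/(4k)}$.

Let $|C|\le k$ and $L(C)=L_k$. Since $\mathcal H$ is a minorant,

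$$L_k\ge ind_{\mathcal H}(C)\ge\sum_T\Delta_T-\Gamma\sum_{a\in C}\gamma_a.$$

The score equals $\sum_T\Delta_T-\Gamma$. If it exceeds $L_k$, then $\sum_{a\in C}\gamma_a>1$, and the product $\prod_{a\in C}y_a$ at least doubles. If this happens in each of the first $\tau$ rounds, then

$$2^{\tau/k}\le\max_a y_a\le n\,e^{\tau/(4k)},$$

which gives $\tau<3k\ln n$. □

In both applications below, the minorants come from Proposition 3.1. They depend on $x$ only through a chain of subsets, and the numbers $\pi_T$ take values fixed in advance. Each round thus adds polynomially many bits to the weights, and the total time is polynomial.

**Theorem 4.1.** *Given $k$ and $\delta\in(0,1]$, one can find in polynomial time $B\subseteq A$ such that*

$$L(B)\le(1+\delta)L_k,\qquad|B|\le\frac{32K\ln N}{\delta}\,k.$$

*Consequently, one can find a $(1+\delta)\varepsilon$-approximate reduct at most $32K\ln N/\delta$ times larger than the smallest $\varepsilon$-approximate reduct.*

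**Proof:**
Put $\pi=\delta/(1+\delta)$. Given $x$, let $B=G(x,\pi/(4Kk))$, which has the required size. Apply Proposition 3.1 to $\emptyset\subseteq B\subseteq A$ and put $\pi_T=\pi$ for all $T$. Lemma 4.1 gives (7), and the score is $L(B)/(1+\delta)$. By Lemma 4.2, the call with the least score provides the desired set.

For the last claim, consider $\emptyset$ and the sets obtained for $k=1,\dots,n$. Take the smallest $(1+\delta)\varepsilon$-approximate one, and remove attributes one by one as long as it remains so. By Theorem 3.1, the result is inclusion-minimal. □

To remove the slack, we run the greedy algorithm at many scales and draw a scale at random. Random thresholds are familiar from prize-collecting problems ([9]), and nested partitions from estimates of transportation distances ([4]). Here the argument rests on Proposition 3.1, which supplies one minorant for all scales at once.

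**Theorem 4.2.** *Let $\rho=128K^2\lceil\log_{2K}n\rceil\ln N+1$. Given $k$, one can find in polynomial time an ensemble $\mathbf B$ such that*

$$\mathbb E L(\mathbf B)\le L_k,\qquad\mathbb E|\mathbf B|\le\rho k.$$

**Proof:**
Put $h=1+\lceil\log_{2K}n\rceil$, $\pi_i=(2K)^{-i}$ and $r_i=\pi_i/(8Kk)$. Given $x$, define a chain (5) by

$$B_i=B_{i-1}\cup G(x,r_i)\qquad(1\le i<h).$$

Let $\mathbf B=B_I$, where $I\in\{1,\dots,h\}$ is random and $P(I>i)=\pi_i$ for $0\le i<h$.

We first bound the size. For $1\le i<h$, Lemma 4.1 and a geometric sum give $|B_i|\le64Kk\ln N/\pi_i$, while $P(I=i)\le2K\pi_i$. Also $P(I=h)=\pi_{h-1}\le1/n$. Hence

$$\mathbb E|\mathbf B|\le128K^2(h-1)k\ln N+1\le\rho k.$$

Now take the families from Proposition 3.1, and put $\pi_T=\pi_i$ for $T\in\mathcal H_i$. We show by downward induction on $i$ that

$$x(T)\le2Kr_i\quad\text{for }T\in\mathcal H_i.\tag{8}$$

For singletons, $x(T)=0$. Let $T\in\mathcal H_i$ with $i<h$. Write it as a union of at most $K$ members of $\mathcal H_{i+1}$, and form $T'$ by choosing one object from each. An attribute which splits $T$ splits either $T'$ or one of those members. Since $B_i$ does not split $T'$, we obtain

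$$x(T)\le Kr_i+K\cdot2Kr_{i+1}=2Kr_i.$$

Inequality (8) is exactly (7). The score equals

$$\sum_{i=1}^{h-1}P(I\le i)\big(E(B_{i+1})-E(B_i)\big)=\mathbb E L(\mathbf B).$$

By Lemma 4.2, the call with the least score provides the desired ensemble. □

**Corollary 4.1.** *The Ensemble Problem and the Penalized Problem can be solved in polynomial time within factor $\rho=O(K^2\log N\log n)$. The ensemble returned has at most two members.*

**Proof:**
Let $\mathcal B$ consist of $\emptyset$ and all members of the ensembles obtained for $k=1,\dots,n$. For each $C\subseteq A$, some distribution on $\mathcal B$ has expected loss at most $L(C)$ and expected size at most $\rho|C|$. So the member of $\mathcal B$ minimizing $L(B)+\lambda|B|$ satisfies (4).

Averaging these distributions over an optimal ensemble shows that the linear program

$$\min\sum_{B\in\mathcal B}p_B|B|\quad\text{subject to}\quad p\ge0,\quad\sum_B p_B=1,\quad\sum_B p_BL(B)\le\varepsilon E(A)$$

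has value at most $\rho$ times the optimum. A basic optimal solution has at most two non-zero coordinates. □

**Remark 4.1.** The algorithms use nothing about the measure except convexity and computability. They apply to the dependency degree of [18], which corresponds to the indicator of the vertices of the simplex. Given exact real arithmetic, they also apply to the loss $H(d|B)-H(d|A)$ of conditional entropy, under any non-negative bound on that loss.

## 5. Non-convex Measures

A single violation of (3) destroys all the above guarantees.

**Theorem 5.1.** *Let $\phi\in NDF$ be non-convex and let $\varepsilon\in[0,1)$. There are constants $K$ and $\delta>0$ such that, for each $\gamma\in(0,1)$, the Reduct, Ensemble and Penalized Problems on tables with $K$ decision classes are NP-hard to solve within factor $M^{1-\gamma}$. For the Reduct Problem, this holds even if the output only has to be $(\varepsilon+\delta)$-approximate.*

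**Proof:**
There is a constant $\xi>0$ for which the following task is NP-hard ([10]). Given a multigraph with $\mu$ edges and no isolated vertices, and an integer $1\le t\le\mu$, distinguish the *positive* case, where some cut has at least $t$ edges, from the *negative* case, where every cut has at most $t-\xi\mu$ edges.

By scaling a violation of (3), choose integer vectors $c,c'$ such that $\eta=g(c+c')-g(c)-g(c')$ is a positive integer. Take $K$ at least their length, with $(1-\varepsilon)K>1$.

The table consists of blocks of objects. Each object has a *mark*, and each block is *read* by some attributes. The value of an attribute on an object is the name of its block, together with its mark if the attribute reads that block. So for non-empty $B$, the blocks contribute separately to $N\,E(B)$. The *gain* of a block is the change in its contribution when $B$ contains an attribute reading it. We use three types of blocks:

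1. A *penalty block* has two marks, with count vectors $c$ and $c'$. Its gain is $-\eta$.
2. A *reward block* has $2\eta$ objects with each of two decisions, marked by the decision. Its gain is $2\eta$.
3. A *filler* has one object with each decision, marked by the decision. Its contribution grows from 1 to $K$.

Introduce an attribute for each vertex. The *gadget* of an edge has a reward block read by both endpoints, and two penalty blocks, each read by one of the endpoints. Add single-object blocks to make all decisions equally frequent in the gadget. Its total gain is $\eta$ if $B$ contains exactly one endpoint, and 0 otherwise. Let $\sigma$ be its contribution when nothing in it is read.

Take $Q$ copies of each gadget and

$$F=\frac{Q(\varepsilon\mu\sigma+\eta t)}{(1-\varepsilon)K-1}$$

fillers, each read by its own new attribute. Here $Q$ is $\mu^{\lceil1/\gamma\rceil}$ times a constant which makes $F$ an integer. Both $N$ and $M$ are $\Theta(Q\mu)$, with constants depending only on $\phi$ and $\varepsilon$.

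Let $cut(B)$ be the size of the cut defined by the vertex attributes of $B$, and let $f(B)$ be the number of its filler attributes. For $B\ne\emptyset$,

$$N\,E(B)=Q\mu\sigma+F+\eta Q\,cut(B)+(K-1)f(B).$$

Since $cut(A)=0$ and $f(A)=F$, the choice of $F$ gives

$$L(B)=\varepsilon E(A)+\frac{\eta Q\,(t-cut(B))-(K-1)f(B)}{N}.\tag{9}$$

The decision is uniform on $U$. By (1), the empty set therefore has the lowest possible quality.

In the positive case, (9) gives an $\varepsilon$-approximate set of at most $2\mu$ attributes. In the negative case, put $\kappa=\eta\xi/(2K)$. Then the fraction in (9) is at least $\eta\xi Q\mu/(2N)$ whenever $|B|\le\kappa Q\mu$. So there is a constant $\delta\in(0,1-\varepsilon)$ such that, for large $\mu$,

$$|B|\le\kappa Q\mu\ \Longrightarrow\ L(B)>\varepsilon E(A)+\delta.\tag{10}$$

This includes $B=\emptyset$, which is no better than a singleton.

Let $\rho=\lceil M^{1-\gamma}\rceil$, so that $\rho=o(Q)$. We describe what a factor $\rho$ algorithm returns in the positive case, and check that no such output exists in the negative case when $\mu$ is large. Recall that $E(A)\le1$ and $L\ge-1$.

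- For the Reduct Problem, it returns an $(\varepsilon+\delta)$-approximate set of size at most $2\mu\rho$. This contradicts (10).
- For the Ensemble Problem, it returns an $\varepsilon$-approximate ensemble of size at most $2\mu\rho$. By Markov's inequality, (10) applies with probability $1-o(1)$. The expected loss would then exceed $\varepsilon E(A)$.
- For the Penalized Problem with $\lambda=\delta/(2\mu\rho)$, it returns $B$ with $L(B)+\lambda|B|\le\varepsilon E(A)+\delta$. Then $|B|\le2/\lambda=o(Q\mu)$, which contradicts (10). □

Together with Corollary 4.1, this classifies all normalized decision functions.

**Theorem 5.2.** *Assume P $\ne$ NP, and let $\phi\in NDF$ and $\varepsilon\in[0,1)$. For either the Ensemble Problem or the Penalized Problem, the following conditions are equivalent:*

1. *$\phi$ is convex.*
2. *For each fixed $K$, the problem is solvable in polynomial time within factor $O(\log^2M)$.*
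3. *For each fixed $K$, it is solvable in polynomial time within factor $O(M^{1-\gamma})$ for some $\gamma>0$.*

## 6. Limits of Approximation

For consistent tables, exact reducts can be approximated within a single logarithm. One might therefore suspect that the second logarithm in Theorem 4.2, and the factors $1/\delta$ and $K$ in Theorem 4.1, come from our method. The next result shows that they belong to the problems themselves.

**Theorem 6.1.** *Assume that not every problem in NP has a deterministic quasi-polynomial time algorithm. Let $\phi\in NDF$ and $\varepsilon\in(0,1)$, and let $K$ be the least power of two with $(1-\varepsilon)K>1$. Then, even for consistent tables with $K$ decision classes:*

1. *For no $\gamma>0$ can the Ensemble Problem or the Penalized Problem be solved in polynomial time within factor $(\log M)^{2-\gamma}$.*
2. *There is $\kappa>0$, depending only on $\varepsilon$, such that for each sufficiently small fixed $\delta>0$, no polynomial time algorithm finds a $(1+\delta)\varepsilon$-approximate set whose size is within factor*
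$$\frac{\kappa\log M}{\delta\log(1/\delta)}$$
*of the smallest $\varepsilon$-approximate reduct.*

*Moreover, when the number $K$ of decision classes is not restricted:*

3. *There is $\kappa>0$ such that the Reduct Problem for the majority function and $\varepsilon=0$ cannot be solved in polynomial time within factor $K^\kappa(\log M)^{O(1)}$.*

**Proof:**
See Appendices. □

For $\varepsilon<1/2$, parts 1 and 2 concern tables with only two decision classes.

## 7. Conclusions

Convexity of a decision measure is equivalent to a weighted form of discernibility. It also separates the measures for which attribute reduction admits polylogarithmic guarantees from those for which almost nothing can be guaranteed. For convex measures and a fixed number of classes, the approximability of the Ensemble and Penalized Problems is $(\log M)^2$, up to an arbitrarily small change in the exponent. For a single reduct with slack $\delta$, our bounds differ by a factor of $O(\log(1/\delta))$.

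We give no guarantee for a single reduct which has to meet a threshold $\varepsilon>0$ exactly. The best power of $K$ in Theorem 4.2 remains open. The constants are not optimized, and the practical behavior of the algorithms has yet to be examined.

## 8. Appendix 1 – Decision Tables from Projection Games

We reduce from projection games, as is usual for covering problems ([14], [6]). The decision is hidden by linear secret sharing, a device used for the hardness of learning in [11]. The shares are compressed by the powering construction of [1]. Logarithms in the Appendices are binary.

**Definition 8.1.** A *projection game* consists of a biregular bipartite multigraph with sides $X$ and $Y$, alphabets $\Omega$ and $\Sigma=\{1,\dots,|\Sigma|\}$ with $|\Sigma|\ge2$, and a map $\psi_e:\Omega\to\Sigma$ for each edge $e$. Labelings $X\to\Omega$ and $Y\to\Sigma$ *satisfy* an edge $e=(x,y)$ iff $\psi_e$ maps the label of $x$ to that of $y$. The *value* of the game is the largest fraction of edges which can be satisfied.

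**Theorem 8.1.** *([2], [19]; see [6] for the regular form.) There is a constant $\kappa_0$ with the following property. Given a 3-CNF formula of length $\mu$ and an integer $r\ge1$, one can construct in time $\mu^{O(r)}$ a projection game with at most $\mu^{\kappa_0r}$ edges and alphabets of size at most $2^{\kappa_0r}$. Its value is 1 if the formula is satisfiable, and at most $2^{-r}$ otherwise.*

Given a game, put $k=|X|$ and $A_0=X\times\Omega$. For $B\subseteq A_0$, let $B(x)=\{\omega:(x,\omega)\in B\}$.

A *$q$-star* is a sequence $e_1,\dots,e_q$ of edges, not necessarily distinct, with a common endpoint $y\in Y$. We denote their other endpoints by $x_j$, and put $\Lambda_j=\psi_{e_j}(B(x_j))$. In a uniformly random star, $y$ is uniform, the edges are independent given $y$, and each $x_j$ is uniform. In particular, $\mathbb E|B(x_j)|=|B|/k$.

**Lemma 8.1.** *If the game has value 1, then some $B\subseteq A_0$ with $|B|=k$ satisfies $\bigcap_j\Lambda_j\ne\emptyset$ in every star. If it has value at most $2^{-r}$, then for all $B\subseteq A_0$, $t>0$ and $j\ne j'$,*

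$$P\big(|B(x_j)|\le t,\ |B(x_{j'})|\le t,\ \Lambda_j\cap\Lambda_{j'}\ne\emptyset\big)\le t^22^{-r}.\tag{11}$$

**Proof:**
For the first claim, take the graph of a satisfying labeling of $X$. For the second, label each $x$ with a random element of $B(x)$. Independently, label each $y$ with $\psi_{e'}(\omega')$, for a random edge $e'=(x',y)$ and a random $\omega'\in B(x')$. Use arbitrary labels where these sets are empty. The expected fraction of satisfied edges is at least $t^{-2}$ times the probability in (11). □

Let $K$ be a power of two, and regard $V_d$ as a vector space over $GF(2)$. Let $\ell$ be even, let $\mathbb F=GF(2^\ell)$, and fix an injection $\iota:\Sigma\to\mathbb F$. A *block* is specified by a $q$-star, a *level* $1\le i\le\ell$ and a *seed* $(\alpha,\beta,\beta')\in\mathbb F^3$, as follows.

1. A symbol $b\in\Sigma$ is *active* iff the first $i$ bits of $\beta\iota(b)+\beta'$ are zero. For a random seed, these events are pairwise independent and have probability $2^{-i}$.
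2. The objects are the tuples $(f_1,\dots,f_q)$ of $GF(2)$-affine maps $\mathbb F\to V_d$ whose sum is a constant map. This constant is the decision. Every block has $K^{(q-1)(\ell+1)+1}$ objects.
3. The attribute $(x,\omega)\in A_0$ shows $f_j(\alpha^b)$ for each $j$ such that $x_j=x$ and $b=\psi_{e_j}(\omega)$ is active.

We say that $B\subseteq A_0$ *resolves* a block iff it determines the decision within that block. Put $\zeta=|\Sigma|2^{-\ell/2}$.

**Lemma 8.2.** *Fix $B\subseteq A_0$, a star and a level $i$.*

1. *If $B$ does not resolve a block, then the decision is uniform on each $B$-class of that block.*
2. *If $\bigcap_j\Lambda_j\ne\emptyset$, then a random seed gives a resolved block with probability at least $2^{-i}$.*
3. *Suppose that $\Lambda_j\cap\Lambda_{j'}=\emptyset$ and $|\Lambda_j|+|\Lambda_{j'}|\le t$ for some $j\ne j'$. Then this probability is at most $\zeta+(2t2^{-i}/\ell)^2$. If $t2^{-i}\le\ell/4$, it is also at most $\zeta+4/\ell$.*

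**Proof:**
The objects of a block form a vector space on which $d$ is linear. The $B$-classes are the cosets of the subspace $W$ defined by $f_j(\alpha^b)=0$ for all $j$ and all active $b\in\Lambda_j$. This subspace is closed under composing all $f_j$ with any linear map $V_d\to V_d$. Hence $d(W)$ is either $\{0\}$ or $V_d$, which proves claim 1.

If some $b\in\bigcap_j\Lambda_j$ is active, then the decision is the sum of the visible values $f_j(\alpha^b)$. This proves claim 2.

For claim 3, let $S$ be the set of active symbols in $\Lambda_j\cup\Lambda_{j'}$. Suppose that the elements $\alpha^b$, $b\in S$, are linearly independent over $GF(2)$, and take a non-zero $v\in V_d$. Some linear map $f$ sends $\alpha^b$ to $0$ for $b\in S\cap\Lambda_j$, and to $v$ for $b\in S\cap\Lambda_{j'}$. The tuple with $f_j=f$, $f_{j'}=f+v$ and all other maps zero belongs to $W$ and has decision $v$. So the block is not resolved.

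The set $S$ does not depend on $\alpha$. Each possible linear dependence makes $\alpha$ a root of a non-zero polynomial of degree at most $|\Sigma|$. Given $S$ with $|S|\le\ell/2$, a dependence thus has probability at most $2^{\ell/2}|\Sigma|2^{-\ell}=\zeta$.

It remains to bound $P(|S|>\ell/2)$. By pairwise independence, $\mathbb E[|S|(|S|-1)]\le(t2^{-i})^2$. Markov's inequality gives the bound $(2t2^{-i}/\ell)^2$. If $t2^{-i}\le\ell/4$, then the mean and the variance of $|S|$ are at most $\ell/4$, and Chebyshev's inequality gives the bound $4/\ell$. □

We now assemble a table. Let a list of blocks with common $q$ and $\ell$ be given, and let $R(B)$ be the fraction of them resolved by $B$. Let a rational *target* $\nu\in(0,1)$ be so small that

$$\theta=\frac{\varepsilon}{(1-1/K)(1-\nu)}\le1.$$

Such targets exist because $\varepsilon<1-1/K$. Write $\theta=\theta_1/\theta_2$ in lowest terms, and take $\theta_1k2^\ell$ copies of each block. For each copy, add a private attribute which shows the decision on that copy only. Then add one more block with a constant decision, so that the copies make up exactly a fraction $\theta$ of $U$. Finally, let every attribute also show which copy, or the additional block, an object belongs to.

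**Lemma 8.3.** *The table is consistent. With $\varepsilon'=\varepsilon/(1-\nu)$, each non-empty $B\subseteq A_0$ has $L(B)=\varepsilon'(1-R(B))$, and each $B\subseteq A$ has*

$$L(B)\ge\varepsilon'\Big(1-R(B\cap A_0)-\frac{|B|}{k2^\ell}\Big).\tag{12}$$

**Proof:**
The private attributes define the decision, so $E(A)=1$. For non-empty $B$, the decision on each $B$-class is either constant or uniform, by Lemma 8.2. In the latter case, the measure is $1/K$ by (1). Hence $L(B)$ is $\theta(1-1/K)=\varepsilon'$ times the fraction of unresolved copies. A private attribute resolves one copy only, which gives (12). For the empty set, (1) gives $E(\emptyset)\le1-\theta+\theta/K=1-\varepsilon'$. □

## 9. Appendix 2 – The proof of Theorem 6.1

In each part, we turn a formula of length $\mu$ into a table in quasi-polynomial time, so that the algorithm in question would decide satisfiability. We assume that $\mu$ is large.

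**Part 1.** Fix an integer $\kappa_1\ge1/\gamma$ and put

$$r=\lceil\log\mu\rceil^{\kappa_1},\qquad\ell=2r\lceil\log\mu\rceil,\qquad J=\lfloor r/4\rfloor,\qquad H=\sum_{i=1}^J2^i.$$

Take the game from Theorem 8.1. For each 2-star, each seed and each level $i\le J$, list the corresponding block $2^i$ times. Assemble the table with target $\nu=J/H$. Then $\log M=O(\ell)$.

If the formula is satisfiable, Lemmas 8.1 and 8.2 give $C\subseteq A_0$ with $|C|=k$ and

$$R(C)\ge\sum_{i=1}^J\frac{2^i}{H}\,2^{-i}=\nu.$$

Thus $L(C)\le\varepsilon'(1-J/H)=\varepsilon$.

Suppose that the formula is unsatisfiable, and let $B\subseteq A_0$. For a star, put $t=|B(x_1)|+|B(x_2)|$ and $u=2t/\ell$, so that $\mathbb Et=2|B|/k$. By Markov's inequality and (11),

$$P(\Lambda_1\cap\Lambda_2\ne\emptyset)\le P(t>H\ell)+(H\ell)^22^{-r}\le\frac{2|B|}{kH\ell}+(H\ell)^22^{-r}.$$

For a star with $\Lambda_1\cap\Lambda_2=\emptyset$, Lemma 8.2 gives

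$$\sum_{i=1}^J2^iP(\text{resolved at level }i)\le H\zeta+\sum_{i=1}^J\min(2^i,u^22^{-i})\le H\zeta+4u.$$

The last step splits the sum at $2^i=u$ into two geometric series. For the other stars, the left side is at most $H$. Averaging over stars, we get

$$H\,R(B)\le\frac{18|B|}{k\ell}+H\zeta+H^3\ell^22^{-r}\le\frac{18|B|}{k\ell}+1.$$

Since $H\ell\le2^\ell$, inequality (12) shows that every $B\subseteq A$ satisfies

$$L(B)+\lambda|B|\ge\varepsilon'(1-1/H)=\varepsilon+\rho_0\lambda k,\tag{13}$$

where $\lambda=19\varepsilon'/(Hk\ell)$ and $\rho_0=(J-1)\ell/19$.

By taking expectations in (13), every $\varepsilon$-approximate ensemble has size at least $\rho_0k$, whereas size $k$ suffices in the satisfiable case. Likewise, in the satisfiable case, a solution of the Penalized Problem within a factor below $\rho_0$ violates (13). Finally, $\ell=O(r^{1+1/\kappa_1})$, so

$$\rho_0=\Omega\big(\ell^{\,2-1/(\kappa_1+1)}\big)>(\log M)^{2-\gamma}.$$

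**Part 2.** Choose $p=2^{-i}$ with $4\delta\le p<8\delta$, and put

$$q=i+5,\qquad D=512/p,\qquad r=\lceil\log\mu\rceil,\qquad\ell=2Dr^2.$$

We modify the game from Theorem 8.1 by hiding each question among random ones, as in [7]. The new left side is $X^D$, with alphabet $\Omega^D$. For each tuple, each position in it, and each old edge $e=(x,y)$ at the vertex $x$ in that position, join the tuple to $y$. The new projection applies $\psi_e$ in that position.

The new game is biregular, and it has value 1 if the old one does. Its value is never larger than the old one. Indeed, a labeling of tuples gives a random labeling of $X$ with the same expected value, by placing each $x$ at a random position of an otherwise random tuple.

Apply Appendix 1 to the new game, so that now $k=|X|^D$. List one block of level $i$ for each $q$-star and seed, and use the target $\nu=p$, which is admissible for small $\delta$. Then $\log M=O(q\ell)$, with a constant depending only on $\varepsilon$. If the formula is satisfiable, Lemmas 8.1–8.3 give an $\varepsilon$-approximate set of size $k$.

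Suppose that the formula is unsatisfiable and $|B|\le k\ell/(64p)$. Call a tuple *heavy* iff $B$ contains more than $t_0=\ell/(8p)$ of its labels. At most $1/8$ of the tuples are heavy. Let $\chi(y)$ be the probability that a random edge at $y$ leads to a heavy tuple. Its mean is at most $1/8$.

We claim that $\mathrm{Var}\,\chi\le1/D$. Let $\chi_l(x)$ be the probability that a random tuple is heavy, given that its $l$-th entry is $x$. The centered functions $\chi_l$ are the orthogonal projections of the centered indicator of heaviness onto functions of single independent coordinates. So $\sum_l\mathrm{Var}\,\chi_l\le1$. The number $\chi(y)$ is the average of $\chi_l(x)$ over all $l$ and all old edges $(x,y)$. Jensen's inequality now proves the claim.

We estimate the probabilities of three events for a random star.

- By Chebyshev's inequality, $P(\chi(y)>1/4)\le64/D=p/8$.
- Given $y$ with $\chi(y)\le1/4$, at least $q-1$ of the endpoints $x_j$ are heavy with probability at most $q4^{1-q}\le p/8$.
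- By (11), the probability that $\Lambda_j$ meets $\Lambda_{j'}$ for some $j\ne j'$ with $x_j$ and $x_{j'}$ not heavy is at most $q^2t_0^22^{-r}=o(1)$.

Every other star satisfies claim 3 of Lemma 8.2 with $t=2t_0$ and $tp=\ell/4$. Its block is thus resolved with probability at most $\zeta+4/\ell=o(1)$. Altogether, $R(B\cap A_0)\le p/4+o(1)$, and (12) gives

$$L(B)\ge\varepsilon\,\frac{1-p/2}{1-p}\ge(1+p/2)\varepsilon>(1+\delta)\varepsilon.$$

So every $(1+\delta)\varepsilon$-approximate set has more than $k\ell/(512\delta)$ attributes. Since $\log M=O(\ell\log(1/\delta))$, this is the required gap.

**Part 3.** Take the game from Theorem 8.1 with $r=\lceil\log\mu\rceil$. We build a different table, with $V_d=\Sigma$ and $A=A_0$. For each 2-star, form a block from groups $z_{j,b}$, where $j\in\{1,2\}$ and $b\in\Sigma$. The group $z_{j,b}$ has one object with each decision except $b$. The attribute $(x,\omega)$ shows the name of the block. On the groups $z_{j,\psi_{e_j}(\omega)}$ with $x_j=x$, it also shows the name of the group.

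For non-empty $B$, the groups $z_{j,b}$ with $b\in\Lambda_j$ are separate $B$-classes, and the other groups of the block form one class. Under the majority measure, the block contributes at most $2K$ to $N\,E(B)$. Equality holds iff both groups of some $b$ are separate, that is, iff $\Lambda_1\cap\Lambda_2\ne\emptyset$. Call $B$ *perfect* iff this holds for every star. The empty set gets only $2K-2$ per block.

If the formula is satisfiable, there is a perfect set of size $k$, and the sets of zero loss are exactly the perfect ones. If it is unsatisfiable, then Markov's inequality and (11) with $t=2^{r/3}$ show that any perfect $B$ satisfies

$$1\le\frac{2|B|}{k2^{r/3}}+2^{-r/3}.$$

Hence $|B|\ge k2^{r/3}/4$. We have $K\le2^{\kappa_0r}$ and $\log M=O(r^2)$. For $\kappa=1/(6\kappa_0)$, the gap $2^{r/3}/4$ therefore exceeds $K^\kappa$ times any fixed power of $\log M$. □
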